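\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tc}{\widetilde{c}}
\begin{document}

\title{Optimal Transport Relaxations at the Parametric Rate:\\ A Smooth Ground Cost and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxation of Mahdian, Blanchet and Glynn minimizes a transport cost over a transport neighborhood of the empirical measure. The ground cost defining the neighborhood is left to the user. We determine how far this choice can reduce the sampling error on $[0,1]^d$. For $d\geq5$, known bounds stop at $n^{-2/d}$, however smooth the cost. For every $k>1$ and $\eta>0$ we construct a power of a metric which is within a factor $1+\eta$ of $|w-x|^k$ and is equally smooth. Its empirical transport cost converges at rate $n^{-k/d}$ if $k<d/2$ and $n^{-1/2}$ if $k>d/2$, uniformly over all pairs of measures. In the latter case it yields a relaxation which lowers $W_1$ by at most $r$ and has sampling error of order $\min\{n^{-1/d},r^{1-d/2}n^{-1/2}\}$. We prove that no ground cost does better. We also show that the rate $n^{-2/d}$ cannot be passed by Lipschitz translation invariant costs, by analytic costs, or by $C^2$ costs without spurious stationary points.
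\end{abstract}

\section{Introduction}

An optimal transport cost $D_c(\mu,\nu)$ compares two distributions through a ground cost $c$ on pairs of points. In statistical work $\mu$ is replaced by the empirical measure $\mu_n$ of $n$ observations. In dimension $d\geq 3$, this substitution can change the Wasserstein distance $W_1$ by an amount of order $n^{-1/d}$ \cite{Dud}.

To reduce this sensitivity, Mahdian, Blanchet and Glynn \cite{MBG} introduced the optimal transport relaxation
\begin{equation}
G_\delta(\mu,\nu)=\min\{D_{\tc}(\mu',\nu):D_c(\mu,\mu')\leq\delta\}. \label{G}
\end{equation}
Here $\tc$ is the cost of interest, while $c$ is a design choice which only shapes the neighborhood. They argue informally that $G_\delta(\mu_n,\nu)$ is more stable than $D_{\tc}(\mu_n,\nu)$. However, the sampling term in their Theorem 4 is still of order $n^{-1/d}$ for fixed $\delta$. We ask how small the sampling error can be made by the best choice of $c$.

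Later work suggests that the answer should be $n^{-2/d}$ when $d\geq5$. This rate was proved for the quadratic cost in \cite{Chi} and for smooth and semiconcave costs in \cite{MNW,HSM}, and the argument carries over to (\ref{G}) when $c$ is $C^2$. Manole and Niles-Weed \cite{MNW} showed that the rate is sharp for $|w-x|^k$ for every $k\geq2$. Kato and Wang \cite{KW} have since found, up to logarithms, how the minimax error for these costs depends on the distance between the measures.

We show that this barrier disappears under an arbitrarily small relative change of the cost. We construct a smooth perturbation of $|w-x|^k$ for which the rate that Fournier and Guillin \cite{FG} proved for $\nu=\mu$ holds for every $\nu$. For $k>d/2$ this is the parametric rate. To our knowledge, no continuous cost on the cube which vanishes only on the diagonal was known to have a worst-case rate better than $n^{-2/d}$.

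The construction settles the design problem for (\ref{G}). Among all pairs $(c,\delta)$ which lower $W_1$ by at most $r$, the least possible worst-case sampling error has order
\begin{equation}
\min\{n^{-1/d},\;r^{1-d/2}n^{-1/2}\}. \label{main}
\end{equation}
The lower bound assumes no regularity of $c$ beyond lower semicontinuity. A second lower bound explains why familiar costs miss this rate. In particular, a $C^2$ cost which beats $n^{-2/d}$ must have stationary points off the diagonal in every ball.

There are other routes to parametric rates. One can penalize the coupling \cite{Gen,GEN}, smooth the measures \cite{GG}, or assume that one measure is low dimensional \cite{HSM}. Dyadic tree costs, which are implicit in \cite{FG}, also converge quickly, but they are discontinuous and are not comparable to a power of the distance. Our cost keeps the Euclidean geometry and the unpenalized linear program, and it needs no assumption on the measures.

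Section \ref{s2} sets up the problem and constructs the cost. Section \ref{s3} gives the upper and lower bounds which combine into (\ref{main}). Section \ref{s4} treats the costs which cannot pass $n^{-2/d}$. All proofs are in the appendices.

\section{Problem Formulation, Construction and Interpretation}\label{s2}

All measures are probability measures on $\cS=[0,1]^d$, where $d\geq3$, and $|\cdot|$ is the Euclidean norm. We write $D_c(\mu,\nu)$ for the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$, and $\mu_n$ for the empirical measure of $n$ i.i.d.\ draws from $\mu$. The positive constants $C$ and $\kappa$ may change from line to line. They never depend on $n$, $r$, $\mu$ or $\nu$.

As in \cite{MBG}, a \emph{neighborhood cost} is a lower semicontinuous function $c:\cS\times\cS\to[0,\infty)$ which vanishes on the diagonal. We call it \emph{separating} if it is positive elsewhere. The cost $\tc\geq0$ is always continuous. For $\delta>0$, Theorem 2 of \cite{MBG} states that
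\begin{equation}
G_\delta(\mu,\nu)=\max_{\lambda\geq0}\{D_{h_\lambda}(\mu,\nu)-\lambda\delta\},\qquad
h_\lambda(w,y)=\min_{x\in\cS}\{\lambda c(w,x)+\tc(x,y)\}. \label{dual}
\end{equation}

Our cost is a sum of switches, one for each scale. Fix $q\in(1,2]$ and put
\[
\theta=\frac{q-1}{2^d+1},\qquad \zeta=\frac{\theta}{8\sqrt d}.
\]
Let $\phi\geq0$ be a smooth function supported in $[-3/4,3/4]^d$ whose integer translates sum to one. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/4,\infty)$. Give each $z\in\mathbb Z^d$ a color $\ell(z)\in\{1,\dots,2^d\}$ by numbering the residue classes modulo $2$. Define
\[
\phi_z(w)=\phi(w/\zeta-z),\qquad
\psi_z(x)=\chi\Big(\frac{|x-\zeta z|-1}{\theta}-\ell(z)\Big),\qquad
\sigma_0(w,x)=\sum_z\phi_z(w)\psi_z(x),
\]
and $\sigma(w,x)=\frac12\{\sigma_0(w,x)+\sigma_0(x,w)\}$. The switch $\sigma$ goes from $0$ to $1$ as $|w-x|$ goes from $1$ to $q$. Given weights $\omega_j>0$, set
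\begin{equation}
c(w,x)=\sum_{j\in\mathbb Z}\omega_j\,\sigma(q^{-j}w,q^{-j}x). \label{cost}
\end{equation}
We write $c_*$ for this cost when $\omega_j=(q^k-1)q^{(j+1)k}$. For $m\geq1$, let
\[
\tau_k(m)=\begin{cases}m^{-k/d},&k<d/2,\\ m^{-1/2}\log(1+m),&k=d/2,\\ m^{-1/2},&k>d/2.\end{cases}
\]

\begin{thm}\label{t1}
Let $1<k<p$ and $0<\eta\leq1$. If $q$ is close enough to $1$, then the following hold, with constants depending on $d,k,q$.
\begin{enumerate}
\item[(i)] $|w-x|^k\leq c_*(w,x)\leq(1+\eta)|w-x|^k$.
\item[(ii)] Off the diagonal, $c_*$ is $C^\infty$ and $|\partial^\beta c_*(w,x)|\leq C_\beta|w-x|^{k-|\beta|}$ for every multi-index $\beta$. In particular, $c_*\in C^m(\R^{2d})$ for every integer $m<k$.
\item[(iii)] $c_*^{1/p}$ is a metric.
\item[(iv)] For all $\mu$ and $n$,
\[
\E\sup_\nu|D_{c_*}(\mu_n,\nu)-D_{c_*}(\mu,\nu)|\leq C\,\tau_k(n).
\]
\end{enumerate}
\end{thm}

By (iii), $D_{c_*}^{1/p}$ is a Wasserstein distance, and $c_*$ is a metric power as required in Section 3 of \cite{MBG}. Since $c_*$ is symmetric and (iv) is uniform in $\nu$, the same rate holds when both measures are sampled.

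The mechanism is as follows. The dual potentials of a $C^2$ cost are semiconcave functions of $d$ variables, and the entropy of such functions produces the rate $n^{-2/d}$. In $\sigma_0$, overlapping bumps have different colors, so they switch at different radii. Near any pair $(w,x)$, at most one summand depends on both arguments. Hence the mixed Hessian of (\ref{cost}) has rank at most two, and the potentials are assembled from concave functions of \emph{two} variables. The dimension affects only the number of pieces. The use of staggered families of disjoint cubes goes back to the superposition theorems of Kolmogorov and Ostrand \cite{Ost}.

\begin{remark}
For $k\neq d/2$, no cost satisfying (i) has a better rate than (iv). This follows from Lemma \ref{gap} below with $y_i=w_i$, $u_i=0$, and $N=n$ or $N=1$.
\end{remark}

\begin{remark}
For $k>d/2$, Proposition \ref{entropy} below shows that the potentials form a Donsker class for every $\mu$. The limit theorems of \cite{HKMS}, which are centered at the population cost, therefore apply to $D_{c_*}$ in every dimension.
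\end{remark}

\paragraph{Example 1: An infinitely differentiable cost}
Take $q=2$ and $\omega_j=e^{-j^2}$. The series (\ref{cost}) converges uniformly with all its derivatives, so it defines a symmetric separating cost in $C^\infty(\R^{2d})$. The proof of (iv) uses only that $\omega_j\leq Cq^{jk}$, which now holds for every $k$. This cost therefore has rate $n^{-1/2}$, uniformly over all pairs of measures.

\section{The Statistics of the Relaxed Problem}\label{s3}

We first use $c_*$ as the neighborhood cost in (\ref{G}).

\begin{thm}\label{t2}
Let $c=c_*$ be as in Theorem \ref{t1}, let $0<r\leq1$, and let $\delta=r^k$. If $\tc$ is $L$-Lipschitz in its first argument, then $D_{\tc}-Lr\leq G_\delta\leq D_{\tc}$. Moreover, for every $\mu$,
\[
\E\sup_{\tc,\nu}|G_\delta(\mu_n,\nu)-G_\delta(\mu,\nu)|\leq CL\cdot
\begin{cases}n^{-1/d},&n\leq r^{-d},\\ r\,\tau_k(nr^d),&n\geq r^{-d},\end{cases}
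\]
where the supremum runs over all $\nu$ and all such $\tc$.
\end{thm}

\paragraph{Example 2: Distributionally robust losses}
If $\tc(x,y)=\max F-F(x)$, then $\max F-G_\delta(\mu,\nu)$ is the worst-case expectation of the loss $F$ over the neighborhood of $\mu$. For $k>d/2$ and fixed $\delta$, its empirical version thus converges at rate $n^{-1/2}$ simultaneously for all $L$-Lipschitz losses.

\medskip
We turn to lower bounds. From here on $\tc(x,y)=|x-y|$, except in the proof of Theorem \ref{t2}. Put
\[
\cE_n(c,\delta)=\sup_{\mu,\nu}\E|G_\delta(\mu_n,\nu)-G_\delta(\mu,\nu)|.
\]
A large neighborhood makes $G_\delta$ vanish, so relaxations must be compared at equal accuracy. For a neighborhood cost $c$ and $\delta>0$, we call $(c,\delta)$ \emph{$r$-accurate} if $G_\delta(\mu,\nu)\geq W_1(\mu,\nu)-r$ for all $\mu,\nu$.

\begin{thm}\label{t3}
There are $r_0,\kappa>0$, depending only on $d$, such that the following hold whenever $0<r\leq r_0$ and $(c,\delta)$ is $r$-accurate.
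\begin{enumerate}
\item[(a)] For all $n$, $\cE_n(c,\delta)\geq\kappa\min\{n^{-1/d},r^{1-d/2}n^{-1/2}\}$.
\item[(b)] If $|w-x|^k\leq c(w,x)\leq2|w-x|^k$ for some $k>1$, and $n\geq r^{-d}$, then $\cE_n(c,\delta)\geq\kappa_kr^{1-k}n^{-k/d}$, where $\kappa_k>0$ depends only on $d$ and $k$.
\item[(c)] There is a measure $\nu$ such that, for $n\geq r^{-d}\log(1/r)$, every estimator $\widehat G$ based on $n$ draws from $\mu$ satisfies
\[
\sup_\mu\E|\widehat G-G_\delta(\mu,\nu)|\geq\frac{\kappa\,r^{1-d/2}}{\sqrt{n\log(1/r)}}.
\]
\end{enumerate}
\end{thm}

Part (a), together with Theorem \ref{t2} for $k=d$, gives
\[
\inf_{(c,\delta)\ r\text{-accurate}}\cE_n(c,\delta)\asymp\min\{n^{-1/d},\,r^{1-d/2}n^{-1/2}\}\qquad(n\geq1,\ 0<r\leq r_0),
\]
with constants depending only on $d$. A single cost attains this order for all $n$ and $r$. Parts (a) and (b) also show that Theorem \ref{t2} is sharp in both $n$ and $r$ for every $k\neq d/2$. By (c), in the stated range, replacing the plug-in estimator gains at most a factor of order $\sqrt{\log(1/r)}$. We do not determine whether this factor, or the logarithm at $k=d/2$, is necessary.

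\begin{remark}
These results concern the error around the population relaxation. They do not give a faster estimator of $W_1$ itself, since $r$ plus the rate (\ref{main}) is never below order $n^{-1/d}$. This agrees with the minimax bound of \cite{NWR}. Our constants grow rapidly with $d$, and we make no claim about practical performance.
\end{remark}

\section{Obstructions for Familiar Costs}\label{s4}

The cost $c_*$ depends on position, is not analytic, and has stationary points off the diagonal. A smooth cost needs all three features to pass $n^{-2/d}$.

\begin{thm}\label{t4}
Let $c$ be a Lipschitz separating cost which satisfies one of the following conditions, where $\Omega\subset\cS$ is some open ball.
\begin{enumerate}
\item[(a)] $c(w,x)$ depends only on $w-x$.
\item[(b)] $c$ is $C^2$ on $\Omega\times\Omega$, and $\nabla_xc(w,x)\neq0$ for all distinct $w,x\in\Omega$.
\item[(c)] $c$ is real analytic on $\Omega\times\Omega$.
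\end{enumerate}
Then for each sufficiently small $\delta>0$ there is $\kappa>0$ such that, for all $n$,
\[
\sup_{\mu,\nu}\{\E D_c(\mu_n,\nu)-D_c(\mu,\nu)\}\geq\kappa n^{-2/d}
\qquad\text{and}\qquad \cE_n(c,\delta)\geq\kappa n^{-2/d}.
\]
\end{thm}

Case (a) adapts the translation argument of \cite{MNW}, and needs no convexity. Cases (b) and (c) assume nothing about the mixed Hessian. A degree argument shows that it must be invertible somewhere.

Case (b) has a consequence for generative models trained with the loss $D_c$. If the data law is a point mass at $w$ and the generator outputs a point mass at $x$, the loss is $c(w,x)$. So a $C^2$ cost which beats $n^{-2/d}$ creates spurious stationary points even in this simplest training problem.

\appendix

\section{Proof of Theorem \ref{t1}}

\subsection{Parts (i)--(iii)}

If $\phi_z(w)\neq0$, then $|w-\zeta z|\leq\theta/8$. Since $q=1+(2^d+1)\theta$, it follows that $\sigma(w,x)=0$ for $|w-x|\leq1+\theta/2$ and $\sigma(w,x)=1$ for $|w-x|\geq q-\theta/2$. Thus, for every integer $J$,
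\begin{equation}
c(w,x)=\sum_{j<J}\omega_j+\omega_J\,\sigma(q^{-J}w,q^{-J}x)
\quad\text{if}\quad 1-\frac\theta4\leq q^{-J}|w-x|\leq q+\frac\theta4. \label{shell}
\end{equation}
For $c_*$ the first sum telescopes to $q^{(J+1)k}$. So $q^{(J+1)k}\leq c_*\leq q^{(J+2)k}$ when $q^J\leq|w-x|\leq q^{J+1}$. This gives $1\leq c_*/|w-x|^k\leq q^{2k}$, and (i) follows. Every derivative of $\sigma$ is bounded, so (\ref{shell}) also gives (ii).

For (iii), note that $|\nabla\sigma|\leq C_d/\theta$ and that $(q^k-1)/\theta$ is bounded for $q\in(1,2]$. Hence the bound on first derivatives in (ii) is uniform in $q$. Put $\rho=c_*^{1/p}$ and $\alpha=k/p<1$. Then
\[
|w-x|^\alpha\leq\rho(w,x)\leq q^2|w-x|^\alpha,\qquad |\nabla\rho(w,x)|\leq C_1|w-x|^{\alpha-1},
\]
with $C_1$ independent of $q$. Fix $t_0\in(0,1/2]$ with $2C_1t_0^{1-\alpha}\leq1$. We must show $\rho(w,y)\leq\rho(w,x)+\rho(x,y)$. By symmetry, assume $s=|w-x|\geq t=|x-y|>0$.

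If $t\leq t_0s$, integration along the segment from $x$ to $y$ gives
\[
\rho(w,y)-\rho(w,x)\leq C_1(s/2)^{\alpha-1}t\leq t^\alpha\leq\rho(x,y).
\]
If $t\geq t_0s$, then $\rho(w,y)\leq q^2(s+t)^\alpha\leq s^\alpha+t^\alpha$, provided that
$q^2\leq\min_{t_0\leq v\leq1}(1+v^\alpha)/(1+v)^\alpha$. This minimum exceeds $1$ and does not depend on $q$, which proves (iii).

\subsection{Part (iv)}

\begin{lemma}\label{rank}
Let $c$ be given by (\ref{cost}), with $\omega_j\leq Cq^{jk}$ for all $j$. There is $B\geq1$ such that $0\leq c(w,x)\leq B|w-x|^k$ and the following holds. If $U,V\subset\R^d$ are at distance $t>0$ and have diameters at most $t/B$, then
\[
c(w,x)=t^k\{u(w)+v(x)+a(w)\cdot b(x)\}\qquad\text{on }U\times V,
\]
where $u,v$ are real valued, $a,b$ take values in $\R^2$, and all four are bounded in norm by $B$.
\end{lemma}
\begin{proof} See Appendix \ref{aE}. \end{proof}

For a closed cube $K$, let $\cF(K)$ be the class of functions on $K$ of the form
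\[
f(w)=\inf_{x\in K}\{c(w,x)+g(x)\},\qquad g:K\to\R,\quad\inf_Kg=0.
\]
We write $\mathcal N(\cF,\epsilon)$ for the covering number in the uniform norm, and $\|\mu_n-\mu\|_\cF=\sup_{f\in\cF}|\int f\,d(\mu_n-\mu)|$.

\begin{prop}\label{entropy}
Let $c$ be as in Lemma \ref{rank}, and let $\gamma=\max\{d/k,3/2\}$. If $K$ has side $s$, then $0\leq f\leq Cs^k$ for all $f\in\cF(K)$, and
\[
\log\mathcal N(\cF(K),\epsilon s^k)\leq C\epsilon^{-\gamma}\qquad(\epsilon>0),
\]
where $C$ depends only on $d,k,B$.
\end{prop}
\begin{proof} See Appendix \ref{aF}. \end{proof}

Suppose that a class $\cF$ is uniformly bounded by a constant and satisfies $\log\mathcal N(\cF,\epsilon)\leq CM\epsilon^{-\gamma}$, where $1\leq M\leq n$. Symmetrization and Dudley's entropy bound \cite[Theorem 16]{LB} give
\begin{equation}
\E\|\mu_n-\mu\|_\cF\leq C\inf_{0<e\leq1}\Big\{e+\sqrt{\frac Mn}\Big(1+\int_e^1\epsilon^{-\gamma/2}d\epsilon\Big)\Big\}\leq C\tau_k(n/M). \label{dudley}
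\end{equation}
By Kantorovich duality, $|D_c(\mu_n,\nu)-D_c(\mu,\nu)|\leq\|\mu_n-\mu\|_{\cF(\cS)}$ for every $\nu$. Proposition \ref{entropy} and (\ref{dudley}) with $M=1$ prove (iv). \qed

\section{Proof of Theorem \ref{t2}}

By scaling, take $L=1$. If $D_{c_*}(\mu,\mu')\leq r^k$, then $W_1(\mu,\mu')\leq r$ by Theorem \ref{t1}(i) and Jensen's inequality. This gives $D_{\tc}-r\leq G_\delta\leq D_{\tc}$. Since $h_\lambda\leq\tc$, every maximizer in (\ref{dual}) then satisfies $\lambda\delta\leq r$.

The Kantorovich potentials for $h_\lambda$ have the form $\min_y\{h_\lambda(w,y)-\beta(y)\}$. This equals
\begin{equation}
f(w)=\min_{x\in\cS}\{\lambda c_*(w,x)+g(x)\}, \label{pot}
\end{equation}
where $g(x)=\min_y\{\tc(x,y)-\beta(y)\}$ is $1$-Lipschitz. For $\lambda=0$, $f$ is constant. So the supremum in the theorem is at most $\|\mu_n-\mu\|_{\mathcal H}$, where $\mathcal H$ consists of the functions (\ref{pot}) with $0<\lambda\leq r^{1-k}$ and $g$ $1$-Lipschitz.

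A minimizer $x$ in (\ref{pot}) satisfies $\lambda|w-x|^k\leq g(w)-g(x)\leq|w-x|$. Therefore
\begin{equation}
|w-x|\leq s_\lambda:=\lambda^{-1/(k-1)},\qquad\text{and}\qquad s_\lambda\geq r. \label{local}
\end{equation}
If $|w'-w|\leq s_\lambda$, using the same $x$ for $w'$ and applying Theorem \ref{t1}(ii) gives
\[
f(w')-f(w)\leq C\lambda(2s_\lambda)^{k-1}|w'-w|\leq C|w'-w|.
\]
Since $\cS$ is convex, $f$ is $C$-Lipschitz. Hence $\E\|\mu_n-\mu\|_{\mathcal H}\leq C\,\E W_1(\mu_n,\mu)\leq Cn^{-1/d}$ by \cite{FG}. This is the first bound.

Now let $n\geq r^{-d}$. For $j\geq0$, let $\mathcal H_j$ be the part of $\mathcal H$ with $2^{-j-1}<\min\{s_\lambda,1\}\leq2^{-j}$. Only levels with $2^{-j}\geq r$ occur. Let $\cQ_j$ be the dyadic partition of $\cS$ into cubes of side $2^{-j}$. For $Q\in\cQ_j$, choose a closed cube $K_Q\subset\cS$ of side $\min\{1,3\cdot2^{-j}\}$ which contains all points of $\cS$ within $2^{-j}$ of $Q$. By (\ref{local}), each $f\in\mathcal H_j$ can be written as
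\[
f=g_j+\lambda\sum_{Q\in\cQ_j}F_Q\mathbf 1_Q,\qquad
g_j=\sum_{Q\in\cQ_j}\big(\min_{K_Q}g\big)\mathbf 1_Q,\qquad F_Q\in\cF(K_Q).
\]

By Proposition \ref{entropy}, the functions $2^{jk}\sum_QF_Q\mathbf 1_Q$ satisfy the hypotheses of (\ref{dudley}) with $M=2^{jd}\leq n$. Also $\lambda2^{-jk}\leq C2^{-j}$. So the second term contributes at most $C2^{-j}\tau_k(n2^{-jd})$ to $\E\|\mu_n-\mu\|_{\mathcal H_j}$.

For the first term, $g_0$ is constant, while $g_i-g_{i-1}$ is constant on each cube of $\cQ_i$ and bounded by $C2^{-i}$. Its contribution is thus at most
\[
C\sum_{i=1}^j2^{-i}\sum_{Q\in\cQ_i}\E|\mu_n(Q)-\mu(Q)|\leq C\sum_{i=1}^j2^{-i}\sqrt{2^{id}/n}\leq C2^{-j}\tau_k(n2^{-jd}),
\]
where we used $d\geq3$. Finally, with $t=2^{-j}/r\geq1$,
\[
2^{-j}\tau_k(n2^{-jd})\leq C\,t^{1-\min\{k,d/2\}}(1+\log t)\;r\,\tau_k(nr^d).
\]
The exponent of $t$ is negative, so summing over $j$ proves the second bound. \qed

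\section{Proof of Theorem \ref{t3}}

We use an elementary consequence of weak duality. Below, $\delta_w$ denotes the point mass at $w$.

\begin{lemma}\label{gap}
Let $N\geq1$. Suppose that a cost $h$, points $w_i,y_i$ and numbers $u_i$ $(0\leq i\leq N)$ satisfy, for some $m>0$,
\begin{equation}
h(w_i,y_j)-u_i\geq h(w_j,y_j)-u_j+m\qquad(i\neq j). \label{slack}
\end{equation}
Put $p_0=1/2$, $p_i=1/(2N)$ for $i\geq1$, $\mu=\sum p_i\delta_{w_i}$ and $\nu=\sum p_i\delta_{y_i}$. Then $D_h(\mu,\nu)=\sum p_ih(w_i,y_i)$. Every probability measure $\mu'=\sum p_i'\delta_{w_i}$ satisfies
\begin{equation}
D_h(\mu',\nu)\geq D_h(\mu,\nu)+\sum_i(p'_i-p_i)u_i+m\sum_i(p'_i-p_i)^+. \label{kink}
\end{equation}
Moreover, $\E D_h(\mu_n,\nu)-D_h(\mu,\nu)\geq\frac m{16}\min\{1,\sqrt{N/n}\}$.
\end{lemma}
\begin{proof} See Appendix \ref{aG}. \end{proof}

\subsection{Controlling the multiplier}

The maximizer in (\ref{dual}) depends on the measures and on the arbitrary cost $c$. We spend half of the mass on one pair of points, chosen to force this maximizer to be large. Define
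\[
\Gamma(\lambda)=\sup_{w,x}\{|w-x|-\lambda c(w,x)\}.
\]
This function is finite, convex, nonincreasing and lower semicontinuous on $[0,\infty)$, hence continuous. The triangle inequality gives
\begin{equation}
\big(|w-y|-\Gamma(\lambda)\big)^+\leq h_\lambda(w,y)\leq|w-y|. \label{sand}
\end{equation}

Suppose $|w-x|>r$, and let $t=\min\{1,\delta/c(w,x)\}$. The measure $(1-t)\delta_w+t\delta_x$ lies in the neighborhood of $\delta_w$, so accuracy gives $t|w-x|\leq r$. Thus $t<1$ and $|w-x|\leq(r/\delta)c(w,x)$. It follows that $\Gamma(r/\delta)\leq r$. Since $\Gamma(0)=\sqrt d>3r$, there is $\lambda_0$ with $\Gamma(\lambda_0)=3r$. Choose $w_0,y_0$ with
\[
\lambda_0c(w_0,y_0)<|w_0-y_0|-2r.
\]

The cube is compact and is not contained in a segment. So there is $\kappa_0>0$, depending only on $d$, such that some $z\in\cS$ satisfies
\[
|w_0-z|+|z-y_0|\geq|w_0-y_0|+\kappa_0.
\]
We require $r_0\leq\kappa_0/200$. Let $K\subset\cS$ be a cube of diameter $\kappa_0/8$ containing $z$. Take distinct points $w_i=y_i\in K$ for $1\leq i\leq N$, and define $\mu,\nu$ as in Lemma \ref{gap}. Since $W_1$ depends only on $\mu-\nu$, we have $W_1(\mu,\nu)=|w_0-y_0|/2$. For $\lambda\leq\lambda_0$,
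\begin{equation}
D_{h_\lambda}(\mu,\nu)\leq\tfrac12h_\lambda(w_0,y_0)\leq\tfrac12\lambda_0c(w_0,y_0)<W_1(\mu,\nu)-r\leq G_\delta(\mu,\nu). \label{small}
\end{equation}
Hence any maximizer $\lambda_*$ in (\ref{dual}) at $(\mu,\nu)$ exceeds $\lambda_0$. For every $\mu'$, (\ref{dual}) also gives
\begin{equation}
G_\delta(\mu',\nu)-G_\delta(\mu,\nu)\geq D_{h_{\lambda_*}}(\mu',\nu)-D_{h_{\lambda_*}}(\mu,\nu). \label{transfer}
\end{equation}

Put $u_0=|w_0-z|-\kappa_0/2$ and $u_i=0$ for $i\geq1$. For $\lambda>\lambda_0$ and $i\geq1$, (\ref{sand}) shows that both
\[
h_\lambda(w_0,y_i)-u_0\qquad\text{and}\qquad h_\lambda(w_i,y_0)-h_\lambda(w_0,y_0)+u_0
\]
are at least $3\kappa_0/8-3r\geq\kappa_0/4$. Also $h_\lambda(w_i,y_i)=0$. So, for every $\lambda>\lambda_0$, condition (\ref{slack}) holds for $h_\lambda$ with
\begin{equation}
m=\min\Big\{\kappa_0/4,\ \min_{1\leq i\neq j\leq N}h_\lambda(w_i,w_j)\Big\}. \label{m}
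\end{equation}

\subsection{Parts (a) and (b)}

For $s\leq1$, let $w_1,\dots,w_N$ be a maximal $s$-separated subset of $K$. Then $N\geq\kappa s^{-d}$.

For (a), take $s=\max\{6r,n^{-1/d}\}$. By (\ref{sand}) and (\ref{m}), $m\geq\kappa s$. Lemma \ref{gap} and (\ref{transfer}) give $\cE_n(c,\delta)\geq\kappa s\min\{1,(ns^d)^{-1/2}\}$, which proves (a).

For (b), test the inequality $\Gamma(\lambda_*)\leq3r$ on two points at distance $4r$. This gives $\lambda_*\geq4^{-k}r^{1-k}/2$. Take $s=n^{-1/d}\leq r$. For $i\neq j$, every $x$ is at distance at least $s/2$ from $w_i$ or from $w_j$. Hence
\[
h_{\lambda_*}(w_i,w_j)\geq\min\{\lambda_*(s/2)^k,s/2\}\geq\kappa_kr^{1-k}s^k.
\]
Since $N\geq\kappa n$, Lemma \ref{gap} and (\ref{transfer}) prove (b).

\subsection{Part (c)}

We use the moment matching method of \cite{LNS}, with a reweighting device from \cite{WY}. Choose $w_1,\dots,w_N$ in a grid of mesh $48r$ so that they form $M=N/2\asymp r^{-d}$ pairs of adjacent points. Decrease $r_0$ so that $M\geq2560$.

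For $a\in(0,1]$ and $\vartheta\in[-1,1]^M$, let $\mu_\vartheta$ put mass $1/2$ on $w_0$ and masses $(1\pm a\vartheta_i)/(4M)$ on the $i$th pair. Write $\bar\vartheta=M^{-1}\sum|\vartheta_i|$. We claim that
\begin{equation}
45\cdot\frac{ra\bar\vartheta}4\leq G_\delta(\mu_\vartheta,\nu)-G_\delta(\mu,\nu)\leq48\cdot\frac{ra\bar\vartheta}4. \label{two}
\end{equation}
The left inequality follows from (\ref{transfer}) and (\ref{kink}) with $m=45r$. For the right one, moving the excess mass within each pair shows that $D_{h_\lambda}(\mu_\vartheta,\nu)\leq\frac12h_\lambda(w_0,y_0)+48ra\bar\vartheta/4$ for every $\lambda$. Moreover, $\frac12h_\lambda(w_0,y_0)-\lambda\delta\leq G_\delta(\mu,\nu)$. This holds by (\ref{small}) if $\lambda\leq\lambda_0$, and by Lemma \ref{gap} and (\ref{dual}) otherwise. This proves (\ref{two}).

Let $J=\lceil\log_2(10M)\rceil$, $\epsilon=(7J)^{-2}$, and $F(t)=\sqrt{\epsilon/t}$ on $[\epsilon,1]$. No polynomial $P$ of degree at most $J$ is uniformly within $1/8$ of $F$. Indeed, it would satisfy $P(\epsilon)-P(4\epsilon)\geq1/4$, so that $\max|P'|>4J^2$, while the Markov inequality for polynomials gives $\max|P'|\leq\frac98\cdot\frac{2J^2}{1-\epsilon}<3J^2$. By the Hahn--Banach theorem, there are random variables $T_0,T_1$ in $[\epsilon,1]$ with the same first $J$ moments and with $\E F(T_1)-\E F(T_0)\geq1/4$.

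Under prior $j\in\{0,1\}$, draw the coordinates of $\vartheta$ independently as follows. Draw a copy of $T_j$, and let $\vartheta_i$ equal each of $\pm\sqrt{T_j}$ with probability $\epsilon/(2T_j)$, and $0$ otherwise. Odd moments vanish and $\E\vartheta_i^{2l}=\epsilon\,\E T_j^{l-1}$ for $l\geq1$. So the first $J$ moments agree under the two priors, and $\E\vartheta_i^2=\epsilon$.

The means $e_j=\E|\vartheta_i|=\sqrt\epsilon\,\E F(T_j)$ satisfy $e_1\leq\sqrt\epsilon$ and $e_1-e_0\geq\sqrt\epsilon/4$. By Chebyshev's inequality, $|\bar\vartheta-e_j|\leq\sqrt\epsilon/16$ with probability at least $0.9$ under prior $j$. Since
\[
45(e_1-\sqrt\epsilon/16)-48(e_0+\sqrt\epsilon/16)\geq3\sqrt\epsilon,
\]
(\ref{two}) shows that the values of $G_\delta(\mu_\vartheta,\nu)$ on these two events are separated by a gap of at least $\Delta=\frac34ra\sqrt\epsilon$.

It remains to compare the two laws of the sample. Condition on which pair, if any, contains each observation. This information is independent of $\vartheta$. The $n_i$ observations in pair $i$ reduce to signs $\xi_l$, whose density with respect to the uniform law is $\E\prod_l(1+a\vartheta_i\xi_l)$. By Parseval's identity and moment matching, the two laws of these signs are within total variation distance $\{\sum_{l>J}\binom{n_i}la^{2l}\}^{1/2}$.

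Take $a^2=\min\{1,MJ/(2en)\}$. For $l>J$,
\[
\E\binom{n_i}la^{2l}=\binom nl\Big(\frac{a^2}{2M}\Big)^l\leq\Big(\frac{ena^2}{2Ml}\Big)^l\leq4^{-l}.
\]
Different pairs are conditionally independent. So, by Jensen's inequality, the two laws of the sample are within total variation distance $M2^{-J}\leq0.1$.

The test which compares $\widehat G$ with the midpoint of the gap therefore has error probabilities summing to at least $0.9$. Hence, under one of the priors, $|\widehat G-G_\delta(\mu_\vartheta,\nu)|\geq\Delta/2$ with probability at least $0.35$. Our assumption on $n$ gives $MJ\leq Cn$, so $\Delta\geq\kappa r\sqrt{M/(nJ)}$. This proves (c). \qed

\section{Proof of Theorem \ref{t4}}

\subsection{A region of quadratic growth}

We first find an interior point $o$ of $\cS$ with the following property. For every small ball $O$ centered at $o$, there are a ball $U\subset O$, a map $T:U\to O$, a continuous function $\varphi$ and a number $a>0$ such that
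\begin{equation}
c(w',T(w))-\varphi(w')\geq c(w,T(w))-\varphi(w)+a|w-w'|^2\qquad(w,w'\in U). \label{quad}
\end{equation}

\emph{Case (a).} Write $c(w,x)=H(w-x)$, and let $o$ be the center of $\cS$. Let $v$ minimize $H(v)-a|v|^2$ over $[-1,1]^d$. Then $H(v)\leq ad$, so $v\to0$ as $a\to0$. For small $a$ and small $U$ around $o$, minimality gives (\ref{quad}) with $T(w)=w-v$ and $\varphi(w)=2a\,v\cdot w$.

\emph{Case (b).} Let $o$ be the center of $\Omega$, let $O\subset\Omega$, and let $s$ be smaller than the radius of $O$. The gradient of a $C^1$ function has local degree one at an isolated critical point which is a local minimum \cite{Ama}. So $v\mapsto\nabla_xc(o,o+v)$ has degree one on $\{|v|<s\}$. The homotopy
\[
(t,v)\mapsto\nabla_xc\big(o-tv,\,o+(1-t)v\big),\qquad0\leq t\leq1,
\]
does not vanish for $|v|=s$, because the two arguments are distinct. Hence $v\mapsto\nabla_xc(o-v,o)$ also has degree one, and its image contains a neighborhood of $0$. By Sard's theorem, the mixed Hessian $\nabla^2_{wx}c(\bar w,o)$ is invertible at some $\bar w\in O$.

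Let $\varphi$ be a quadratic function with $\nabla\varphi(\bar w)=\nabla_wc(\bar w,o)$ and $\nabla^2\varphi=\nabla^2_{ww}c(\bar w,o)-I$. The implicit function theorem gives a continuous map $T$ near $\bar w$ with $T(\bar w)=o$ and $\nabla_wc(w,T(w))=\nabla\varphi(w)$. Let $U$ be a small ball around $\bar w$. For $w\in U$, the function $c(\cdot,T(w))-\varphi$ has Hessian at least $I/2$ on $U$ and is stationary at $w$. This gives (\ref{quad}) with $a=1/4$.

\emph{Case (c).} We reduce to (b). Shrink $\Omega$ so that $c$ is analytic near the closure of $\Omega\times\Omega$. For $w\in\Omega$, put
\[
R(w)=\min\big\{1,\ \inf\{|x-w|:x\in\Omega\setminus\{w\},\ \nabla_xc(w,x)=0\}\big\}.
\]
By the \L ojasiewicz gradient inequality, all stationary points of $c(w,\cdot)$ close enough to $w$ have value $c(w,w)=0$. Since $c$ is separating, $R(w)>0$. The function $R$ is definable in the o-minimal structure $\R_{\rm an}$. By cell decomposition, it is continuous on some nonempty open set \cite{DM}. So on a small enough ball, $R$ exceeds the diameter of that ball, and (b) holds there.

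\subsection{Placing the target on the boundary of the neighborhood}

Fix $w_0\neq o$ in $\cS$. Choose $\kappa_1>0$, a ball $O_0$ centered at $o$, and a convex neighborhood $Z$ of $w_0$ in $\cS$ such that $c\geq\kappa_1$ on $(Z\times O_0)\cup(O_0\times Z)$. Let $\delta\leq\kappa_1/8$ be so small that $c(w_0,\cdot)$ reaches the value $2\delta$ on $Z$. Take $O\subset O_0$ with $c\leq\delta$ on $O\times O$, and apply (\ref{quad}). After shrinking $U$ and adding a constant to $\varphi$, we have $|\varphi|\leq\delta$ on $U$.

Choose $w_1,\dots,w_n\in U$ at mutual distances at least $\kappa n^{-1/d}$. Put $y_i=T(w_i)$ and $u_i=\varphi(w_i)$ for $i\geq1$, and $u_0=0$. By the intermediate value theorem, there is $y_0\in Z$ with
\[
c(w_0,y_0)=2\delta-\frac1n\sum_{i=1}^nc(w_i,y_i).
\]
Condition (\ref{slack}) holds for $h=c$ with $m=\min\{5\delta,a\kappa^2n^{-2/d}\}$. For $i,j\geq1$ this is (\ref{quad}). If one index is $0$, it follows from $c(w_i,y_j)\geq8\delta$, $c(w_j,y_j)\leq2\delta$ and $|u_i-u_j|\leq\delta$. Lemma \ref{gap} gives $D_c(\mu,\nu)=\delta$ and $\E D_c(\mu_n,\nu)\geq\delta+m/16$, which is the first claim.

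In particular, $G_\delta(\mu,\nu)=0$. Let $\Lambda$ be a Lipschitz constant of $c$. If $D_c(\mu_n,\mu')\leq\delta$, then $D_c(\mu_n,\nu)\leq\delta+\Lambda W_1(\mu',\nu)$ by the gluing lemma. Therefore $\E G_\delta(\mu_n,\nu)\geq m/(16\Lambda)$, which is the second claim. \qed

\section{Proof of Lemma \ref{rank}}\label{aE}

We have $\sum_{j\leq J}\omega_j\leq Cq^{Jk}$, so (\ref{shell}) gives $c(w,x)\leq C|w-x|^k$.

Fix $(w_0,x_0)\in U\times V$, and choose $J$ with $q^J\leq|w_0-x_0|<q^{J+1}$. Then $t/2\leq q^J\leq3t$. Rescale all points by $q^{-J}$, keeping their names. If $B\geq8/\zeta$, the sets $U,V$ now have diameters at most $\zeta/4$. So (\ref{shell}) applies with this $J$ on all of $U\times V$, and it suffices to decompose $\sigma$ there.

Let $Z$ be the set of $z\in\mathbb Z^d$ for which $\phi_z$ is not identically zero on $U$. Two members of $Z$ differ by at most $3/2+1/4<2$ in each coordinate. Hence distinct members have distinct colors. For $z\in Z$ and $x\in V$,
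\[
\big||x-\zeta z|-|x_0-w_0|\big|\leq\zeta/2+\theta/8\leq\theta/4.
\]
Therefore $\psi_z$ is constant on $V$ unless
\[
-\frac14<\frac{|x_0-w_0|-1}{\theta}-\ell(z)<\frac12.
\]
At most one color, and so at most one $z\in Z$, satisfies this condition. It follows that $\sigma_0(w,x)=u_1(w)+a_1(w)b_1(x)$ on $U\times V$, with all three functions valued in $[0,1]$. Exchanging $U$ and $V$ gives $\sigma_0(x,w)=v_2(x)+a_2(w)b_2(x)$ in the same way. Insert both expressions in (\ref{shell}). Since $\sum_{j\leq J}\omega_j\leq Ct^k$, the lemma holds for $B$ large enough. \qed

\section{Proof of Proposition \ref{entropy}}\label{aF}

The conclusions of Lemma \ref{rank} are preserved when $c$ is replaced by $s^{-k}c(z+s\,\cdot,z+s\,\cdot)$, and we use nothing else about $c$. So we may take $K=\cS$. The bound $0\leq f\leq C$ is immediate.

We use a well-separated pair decomposition \cite{CK} built from the dyadic partitions $\cQ_j$. Call $(U,V)\in\cQ_j\times\cQ_j$ \emph{near} if $\operatorname{dist}(U,V)<B\sqrt d\,2^{-j}$. Call it \emph{terminal} if it is not near but the pair of parent cubes is. The pair $(\cS,\cS)$ is near, and level $j$ has at most $C2^{jd}$ terminal pairs. There is a constant $A$ such that $c\leq A2^{-jk}$ on every near or terminal pair of level $j$.

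\emph{A recursion with bounded increments.} Given $g$, define for each dyadic cube $V$
\[
m_V=\inf_Vg,\qquad f_V(w)=\inf_{x\in V}\{c(w,x)+g(x)\}-m_V\geq0.
\]
Then $f=f_{\cS}$. If $(U,V)$ is a near pair of level $j$, then $f_V\leq A2^{-jk}$ on $U$. For a child $V'$ of $V\in\cQ_j$, put $\Delta_{V'}=\min\{m_{V'}-m_V,A2^{-jk}\}\geq0$. For a near pair $(U,V)$ we then have
\begin{equation}
f_V(w)=\min_{V'\text{ child of }V}\{\Delta_{V'}+f_{V'}(w)\}\qquad(w\in U). \label{rec}
\end{equation}
Without the truncation this is immediate from the definitions. A truncated term is still at least $A2^{-jk}\geq f_V(w)$, so truncation does not change the minimum.

\emph{The terminal pieces.} Let $(U,V)$ be terminal at level $j$. Lemma \ref{rank} applies with $t\leq C2^{-j}$. It gives $f_V=t^k(u+\Psi\circ a)$ on $U$, where
\[
\Psi(\alpha)=\inf_{x\in V}\{\alpha\cdot b(x)+v(x)+t^{-k}(g(x)-m_V)\},\qquad\alpha\in[-B,B]^2.
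\]
Only $\Psi$ depends on $g$. It is concave, $B$-Lipschitz and bounded by $3B^2$. Bronshtein's theorem \cite{Bro} states that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\R^l$ have uniform $\epsilon$-entropy at most $C\epsilon^{-l/2}$. We apply it with $l=2$. For every $\epsilon>0$, the possible restrictions $f_V|_U$ thus split into at most $\exp(C2^{-jk}/\epsilon)$ classes of diameter at most $\epsilon$. The same count holds for each number $\Delta_V$ with $V\in\cQ_j$, since it lies in an interval of length $C2^{-jk}$.

\emph{Counting.} Fix $J\geq1$. At each level $1\leq j\leq J$, use these classes with
\[
\epsilon_j=2^{-Jk}\,2^{-(J-j)k/4}.
\]
Suppose that $g$ and $\bar g$ give the same classes for all increments and all terminal pieces up to level $J$. We claim that for every near pair $(U,V)$ of level $j\leq J$,
\[
\sup_U|f_V-\bar f_V|\leq A2^{-Jk}+2\sum_{j<i\leq J}\epsilon_i.
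\]
For $j=J$, both functions take values in $[0,A2^{-Jk}]$. The step from $j+1$ to $j$ follows from (\ref{rec}), because every pair of children of a near pair is near or terminal. At $j=0$ we obtain $\|f-\bar f\|_\infty\leq C2^{-Jk}$.

The logarithm of the number of choices of classes is at most
\[
C\sum_{j=1}^J2^{jd}\,\frac{2^{-jk}}{\epsilon_j}
\leq C\sum_{j=1}^J2^{jk\gamma}\,2^{5k(J-j)/4}\leq C\,2^{Jk\gamma},
\]
since $k\gamma\geq d$ and $\gamma>5/4$. Choosing $2^{-Jk}$ of order $\epsilon$ proves the bound for $\epsilon$ below a constant. For larger $\epsilon$, one ball covers the class. \qed

\section{Proof of Lemma \ref{gap}}\label{aG}

Adding (\ref{slack}) for $(i,j)$ and for $(j,i)$ shows that the $w_i$ are distinct, and likewise the $y_i$. For any coupling $(\pi_{ij})$ of $\mu'$ and $\nu$,
\[
\sum_{i,j}\pi_{ij}h(w_i,y_j)\geq\sum_jp_jh(w_j,y_j)+\sum_i(p_i'-p_i)u_i+m\sum_{i\neq j}\pi_{ij}.
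\]
Since $\pi_{ii}\leq\min\{p_i,p_i'\}$, the last sum is at least $\sum_i(p_i'-p_i)^+$. Taking $\mu'=\mu$ shows that the diagonal coupling is optimal, and (\ref{kink}) follows.

Now take $\mu'=\mu_n$. The linear term in (\ref{kink}) has mean zero. For $i\geq1$, the centered binomial variable $X=n(p_i'-p_i)$ has variance $v\geq n/(4N)$ and fourth moment at most $v+3v^2$. H\"older's inequality gives
\[
\E X^+=\tfrac12\E|X|\geq\frac{v^{3/2}}{2\sqrt{v+3v^2}}\geq\tfrac14\min\{v,\sqrt v\}.
\]
Summing over $1\leq i\leq N$ and dividing by $n$ proves the last claim. \qed

\end{document}
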